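# When Does Posterior-Density Reconstruction Improve a Deconvolution Estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior reconstruction replaces a fitted latent density by the average of the conditional densities that it assigns to the observations. We ask whether this step moves the fit closer to the truth in the sample at hand. At the population level, Kullback–Leibler loss is, locally and up to scale, the only $f$-divergence that reconstruction never increases near the truth. For this loss and every subgaussian latent density, we prove an improvement inequality that holds simultaneously for all first-stage fits. Its remainder has order $(\log n)/n$ under Gaussian error and $n^{-4/5}$ under Laplace error, and both orders are sharp. For the Gaussian mixture selected by iterated-log BIC under Gaussian error, we obtain a dichotomy. If the truth is a finite mixture admitted by the sieve, the direct estimator is strictly better with probability tending to one. Otherwise, reconstruction is strictly better with probability tending to one along a sequence of sample sizes. The restriction to a sequence cannot be removed.

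## 1. Introduction

Suppose that a variable is recorded only after noise has been added, so that the data are independent observations

$$Y_i=X_i+\varepsilon_i,\qquad i=1,\ldots,n.$$

The latent variable has unknown density $f_0$. The error is independent of it and has known density $f_\varepsilon$. A candidate $f$ induces the observed density $g_f=f*f_\varepsilon$, and we write $g_0=g_{f_0}$.

Di Marzio, Fensore, Passamonti and Pulcini (2026), hereafter DFPP, first fit a Gaussian mixture $\widehat f$ by penalized likelihood. They then form the posterior reconstruction $\widehat f_{\rm post}=\mathcal R_n(\widehat f)$, where

$$\mathcal R_n(f)(x)=\frac1n\sum_{i=1}^n\frac{f(x)f_\varepsilon(Y_i-x)}{g_f(Y_i)}.$$

They show that the population version $\mathcal R_0$ of this map contracts chi-square divergence along each fixed direction near $f_0$. They also show that reconstruction adds variance in a correctly specified parametric model. For growing sieves they obtain the same upper rate for both estimators, which does not determine which of the two has the smaller error. That comparison is the subject of this paper.

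The map $\mathcal R_n$ is one step of the nonparametric EM algorithm (Vardi, Shepp and Kaufman, 1985; Chae, Martin and Walker, 2018). Its population version satisfies the classical inequality

$$\operatorname{KL}\{f_0,\mathcal R_0(f)\}\le \operatorname{KL}(f_0,f)-\operatorname{KL}(g_0,g_f),\tag{1}$$

where $\operatorname{KL}(p,q)=\int p\log(p/q)$; see Csiszár and Tusnády (1984). Resmerita, Engl and Iusem (2007) extend this monotonicity to perturbed data that form a density close to $g_0$ in $L^1$. An empirical measure does not satisfy that condition. Bonhomme and Weidner (2022) prove that posterior averages minimize worst-case specification error near a parametric model, but their criterion excludes sampling variability. Recent bounds for Gaussian-mixture likelihood maximizers (Ghosh et al., 2026; Wang and Li, 2026) concern the observed density and do not compare latent errors.

We make three contributions. First, we show that the loss in (1) is forced. For chi-square, Hellinger, total variation and integrated squared error, every neighborhood of the truth contains densities that $\mathcal R_0$ makes worse.

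Second, we prove a sample version of (1):

$$\operatorname{KL}\{f_0,\mathcal R_n(f)\}\le \operatorname{KL}(f_0,f)-\tfrac1{64}\min\{\operatorname{KL}(g_0,g_f),1\}+O_p(r_n).$$

The remainder does not depend on $f$, which may therefore be chosen from the same data in any way. We determine the sharp order $r_n$ for Gaussian and Laplace errors.

Third, under Gaussian error we characterize the subgaussian densities for which the direct estimator of DFPP is asymptotically preferable.

Section 2 defines the gain from reconstruction. Sections 3 and 4 give the population and uniform theories, and Section 5 compares the two sieve estimators. Section 6 lists open problems. All proofs are in the Supplementary Material that follows.

## 2. Posterior reconstruction and its gain

Let $\mathbb P_0$ be the law of $Y$ and $\mathbb P_n$ the empirical measure. Write $\ell_n(f)=\sum_i\log g_f(Y_i)$ and $d_{\rm H}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Except in Section 3, we impose the following condition.

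**Assumption 1.** The error is Gaussian or Laplace, and $\mathbb E e^{cX^2}<\infty$ for some $c>0$.

This covers the Gaussian-smoothed classes of DFPP and requires no smoothness. After rescaling, $f_\varepsilon$ is the standard normal density or $e^{-|t|}/2$.

Put $w(x,y)=f_\varepsilon(y-x)/g_0(y)$, so that $q_y=f_0\,w(\cdot,y)$ is the true conditional latent density. For a function $u$ on the observed domain, define

$$\Gamma_n(u)=\int f_0(x)\log\mathbb P_n\{w(x,\cdot)e^{u}\}\,dx .$$

With $\rho_f=g_f/g_0$, the *gain* at $f$ is $G_n(f)=\Gamma_n(-\log\rho_f)$. It is finite, and

$$\operatorname{KL}\{f_0,\mathcal R_n(f)\}=\operatorname{KL}(f_0,f)-G_n(f).$$

The loss from reconstructing the true density is

$$\Omega_n=-G_n(f_0)=\operatorname{KL}\{f_0,\mathcal R_n(f_0)\}.$$

**Proposition 1 (Convexity and convex likelihood fits).** *For every sample:*

*(i) $\Gamma_n$ is convex and nondecreasing, and $\Gamma_n(u)\le\log\mathbb P_ne^u$. The gain $G_n$ is convex in $f$.*

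*(ii) If $\widetilde f$ maximizes $\ell_n$ over a convex class containing $f_0$, then $G_n(\widetilde f)\le0$.*

*Proof.* See Section A.

Thus reconstruction never helps a correctly specified convex likelihood fit, such as the smooth nonparametric maximum-likelihood estimator of Kim and Sen (2026).

## 3. Population theory

In this section $f_0$ is any density and $f_\varepsilon$ is any positive bounded density. As in DFPP, let

$$Ks(y)=\mathbb E\{s(X)\mid Y=y\},\qquad K^*v(x)=\mathbb E\{v(Y)\mid X=x\},\qquad T=K^*K.$$

Then $\mathcal R_0(rf_0)=rf_0\,K^*(1/Kr)$, and (1) is Jensen's inequality for $K^*$.

Consider losses of the form

$$L(f)=\int\omega\,\Phi(f/f_0)\,f_0 ,$$

where $\Phi$ is continuous on $(0,\infty)$, $\Phi(1)=0$, and $\omega\in L^1(f_0)$ is positive $f_0$-almost everywhere. The choice $\omega=1$ includes all $f$-divergences. If $f_0\in L^p$, the choice $\omega=f_0^{p-1}$ and $\Phi(r)=|r-1|^p$ gives $\|f-f_0\|_p^p$.

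**Theorem 1 (Characterization of the loss).** *Let $0<\delta<1$. Suppose that $L\{\mathcal R_0(f)\}\le L(f)$ for every density $f=rf_0$ with $\|r-1\|_\infty<\delta$. Then, for some constants $\alpha$ and $\beta$,*

$$\Phi(r)=\beta(r-1)-\alpha\log r,\qquad |r-1|<\delta .$$

*In particular, if $\omega=1$, then $L(f)=\alpha\operatorname{KL}(f_0,f)$ on this neighborhood.*

*Proof.* See Section A.

Theorem 1 of DFPP fixes a direction $s$ and proves chi-square contraction at $f_0(1+ts)$ for small $t$. The result above shows that the range of $t$ cannot be chosen uniformly over $\|s\|_\infty\le1$, whatever the true density.

## 4. Uniform theory under Gaussian and Laplace errors

Set

$$(r_n,B_n)=\begin{cases}\big((\log n)/n,\ C_1\sqrt{\log n}\big)&\text{under Gaussian error},\\ \big(n^{-4/5},\ \lceil C_1\log n\rceil\big)&\text{under Laplace error}.\end{cases}$$

Let $J=[-B_n,B_n]$, with $C_1$ so large that $\int_{J^c}(1+y^2)g_0\le n^{-2}$ for large $n$. In both cases $B_n^2/n=O(r_n)$. Constants may depend on $f_0$, and suprema may be read in outer probability.

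### 4.1. Three sampling bounds

The first bound controls reconstruction from the true density.

**Lemma 1 (Oracle reconstruction).** $\mathbb E\,\Omega_n=O(B_n^2/n)$.

The second shows that a nonnegative correction in the observed domain produces a latent gain, even where observations are sparse.

**Lemma 2 (Transfer of nonnegative corrections).** *Fix $C>0$. Over all functions $0\le\psi\le C(1+y^2)$ that are $CB_n$-Lipschitz on $J$,*

$$\sup_\psi\{\tfrac14\mathbb P_0\psi-\Gamma_n(\psi)\}=O_p(B_n^2/n).$$

The third involves only the observed domain. Put $v_f=(1+\rho_f)/2$ and $h_f^2=\mathbb P_0(\sqrt{v_f}-1)^2$.

**Lemma 3 (Empirical affinity).** *Over all latent probability laws $f$, including discrete ones,*

$$\sup_f\{\mathbb P_n\sqrt{v_f}-1+h_f^2/32\}=O_p(r_n).$$

*Proofs.* See Section B.

Since $\log\rho_f\le2\log v_f\le4(\sqrt{v_f}-1)$, Lemma 3 gives, uniformly in $f$,

$$\ell_n(f)-\ell_n(f_0)\le-nh_f^2/8+O_p(nr_n).\tag{2}$$

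Under Gaussian error, the Hellinger rate that (2) implies for likelihood maximizers is known (Wang and Li, 2026). We need the stronger affinity bound.

### 4.2. The improvement inequality

**Theorem 2 (Uniform improvement and its sharp remainder).** *Under Assumption 1, the following hold.*

*(i) With the supremum over all latent densities,*

$$\sup_f\Big[\tfrac1{64}\min\{\operatorname{KL}(g_0,g_f),1\}-G_n(f)\Big]=O_p(r_n).$$

*(ii) If $f_0$ is normal, there is $c>0$ such that $\Pr\{\inf_fG_n(f)\le-cr_n\}\to1$.*

*Proof.* See Section A.

Consequently, every first-stage estimator satisfies

$$\operatorname{KL}(f_0,\widehat f_{\rm post})\le\operatorname{KL}(f_0,\widehat f)+O_p(r_n).$$

Its gain is positive with probability tending to one whenever $\operatorname{KL}(g_0,g_{\widehat f})/r_n\to\infty$ in probability. There is also a criterion that can be checked from the data.

**Corollary 1 (An observable criterion).** *Let $\widetilde g$ be the observed density fitted by unrestricted nonparametric maximum likelihood. Let $A_n\to\infty$ with $A_nr_n\to0$. With probability tending to one, $G_n(f)>0$ for every $f$ such that $d_{\rm H}^2(g_f,\widetilde g)\ge A_nr_n$.*

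*Proof.* See Section A.

One may therefore repeat the update for as long as this criterion holds. With probability tending to one, every executed step strictly lowers the latent loss, provided that the initial loss is finite.

**Remark 1.** DFPP control sampling error through $\sup_f\|\mathcal R_n(f)-\mathcal R_0(f)\|_1$ over their sieve. Over all densities, this supremum equals $2$ under Gaussian error, so that route cannot give Theorem 2.

To see this, partition the line into finitely many intervals $I_j$. Choose affine functions $x_jy-c_j$ such that the $j$th is largest on $I_j$. Give the point $tx_j$ prior weight proportional to $\exp(t^2x_j^2/2-tc_j)$. Its posterior weight is proportional to $\exp\{t(x_jy-c_j)\}$. As $t\to\infty$, the distance tends to $\sum_j|\mathbb P_n(I_j)-\mathbb P_0(I_j)|$, which can be made arbitrarily close to $2$. Narrow bumps may replace the atoms.

## 5. Growing-sieve comparison under Gaussian error

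Let $\mathcal F_{k,n}$ consist of the $k$-component Gaussian mixtures with weights at least $\pi_{\min,n}$, locations in $[-M_n,M_n]$, and scales in a compact interval $\Sigma_n\subset(0,\infty)$. The estimator $\widehat f$ of DFPP and its order $\widehat k$ maximize

$$\ell_n(f)-\tfrac12(3k-1)\lambda_n,\qquad f\in\mathcal F_{k,n},\quad k\le k_n ,$$

where $\lambda_n=(\log\log\log n)\log n$ for large $n$.

**Assumption 2 (Nested sieve).** For large $n$, $k_n\uparrow\infty$, $M_n\uparrow\infty$ and $\pi_{\min,n}\downarrow0$. The intervals $\Sigma_n$ are nondecreasing, and their union $\Sigma$ is closed in $(0,\infty)$. The maximization is global.

Both Gaussian calibrations of DFPP satisfy this assumption. Call $f_0$ *representable* if it is a finite Gaussian mixture with scales in $\Sigma$.

**Theorem 3 (Dichotomy for the two estimators).** *Suppose that Assumptions 1 and 2 hold, the error is Gaussian, and $\int f_0\log f_0<\infty$.*

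*(i) If $f_0$ is representable, then*

$$\Pr\{\operatorname{KL}(f_0,\widehat f)<\operatorname{KL}(f_0,\widehat f_{\rm post})\}\to1.\tag{3}$$

*(ii) Otherwise, along a deterministic sequence of sample sizes,*

$$\frac{n}{\log n}\{\operatorname{KL}(f_0,\widehat f)-\operatorname{KL}(f_0,\widehat f_{\rm post})\}\to\infty\quad\text{in probability}.$$

*Hence (3) holds if and only if $f_0$ is representable.*

*(iii) For some nonrepresentable $f_0$ satisfying the assumptions, (3) holds along another sequence of sample sizes.*

*Proof.* See Section A.

The gain in (ii) comes from the order penalty. Before the criterion accepts a further component, it tolerates a misfit that exceeds the worst-case cost of reconstruction.

The simulations of DFPP favor the direct estimator in all 16 standard normal scenarios and reconstruction in all 64 asymmetric unimodal scenarios. This agrees qualitatively with Theorem 3, although their loss is integrated squared error and several of their designs fall outside our assumptions.

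## 6. Extensions and open problems

The constant $1/64$ has not been optimized. It is natural to ask whether any constant below the population value $1$ is admissible. The proof of Theorem 3 uses $\lambda_n/\log n\to\infty$, so the dichotomy remains open for ordinary BIC. It is also open under Laplace error. Finally, Theorem 1 rules out uniform improvement in integrated squared error, but it leaves room for improvement at likelihood-based fits in particular.

---

# Supplementary Material

We first record a regularity bound. Let $\mathcal N=\{f:\operatorname{KL}(g_0,g_f)\le1\}$. Uniformly over $\mathcal N$,

$$|(\log g_f)'(y)|\le C+|y|,\qquad|\log g_f(y)|\le C(1+y^2).\tag{4}$$

Under Laplace error, $\log g_f$ is $1$-Lipschitz. Under Gaussian error, Jensen's inequality gives the score bound of Jiang and Zhang (2009):

$$|(\log g_f)'(y)|^2\le2\log\mathbb E_f\{e^{(X-y)^2/2}\mid Y=y\}=2\log\{f_\varepsilon(0)/g_f(y)\}.$$

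The square root of the right side is therefore $1$-Lipschitz.

In either case $\mathbb P_0\log g_0$ is finite, so $\mathbb P_0\log g_f\ge-C$ on $\mathcal N$. Since $g_f\le1$, it follows that $\log g_f\ge-C'$ somewhere in $[-1,1]$. The Lipschitz bounds now give (4). Note that $(f+f_0)/2\in\mathcal N$ for every probability law $f$.

## A. Proofs of the main results

**Proof of Proposition 1.** The log-sum-exp function is convex and nondecreasing. The upper bound follows from Jensen's inequality and $\int f_0w(\cdot,y)=1$. Since $-\log\rho_f$ is convex in $f$, so is $G_n$.

For (ii), the derivative of $\ell_n/n$ at $\widetilde f$ in the direction of $f_0$ is $\mathbb P_n\rho_{\widetilde f}^{-1}-1\le0$. Apply the upper bound in (i). ∎

**Proof of Theorem 1.** We use rapid oscillation, as in the theory of Young measures, to change the distribution of $f/f_0$ without changing $g_f$ in the limit.

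The variables $X$ and $Y$ are not independent, because distinct translates of a density differ. Hence some bounded $s$ with $\int sf_0=0$ has $Ks\ne0$. Then $Ts$ is nonzero with mean zero, so $B=\{Ts>0\}$ has positive $f_0$-measure.

Let $\mathcal P$ be the set of smooth densities with mean one and compact support in $(1-\delta,1+\delta)$. For $p\in\mathcal P$, the function $\Psi_p(c)=\int\Phi(cr)p(r)\,dr$ is smooth on $(0,\infty)$, and

$$\Psi_p'(1)=-\int\Phi(r)\{rp(r)\}'\,dr .$$

Fix $p,\bar p\in\mathcal P$. Set $p_x=p$ on $B$ and $p_x=\bar p$ elsewhere. Let $V_x$ be the $1$-periodic extension of the quantile function of $p_x$, and put

$$R_m(x)=\{1+ts(x)\}V_x(mx)/Z_m ,$$

where $Z_m$ makes $R_mf_0$ a density.

For $b\in L^1(\mathbb R)$, continuous $H$, and measurable $c$ bounded away from zero and infinity,

$$\int b(x)H\{c(x)V_x(mx)\}\,dx\to\int b(x)\int H\{c(x)r\}p_x(r)\,dr\,dx .\tag{5}$$

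For simple $c$ this is the Riemann–Lebesgue lemma for periodic functions. Uniform approximation of $c$ gives the general case.

By (5), $Z_m\to1$ and $KR_m\to1+tKs$ pointwise. Thus $K^*(1/KR_m)$ converges pointwise and boundedly to $D_t=K^*\{1/(1+tKs)\}$.

For small $|t|$ and large $m$, the hypothesis applies to $R_mf_0$. Uniform continuity of $\Phi$ on compact sets and (5) give

$$\int\omega f_0\big[\Psi_{p_x}\{(1+ts)D_t\}-\Psi_{p_x}(1+ts)\big]\le0 .$$

The left side vanishes at $t=0$, so its derivative there is zero. Since $D_t=1-tTs+O(t^2)$ uniformly,

$$\Psi_p'(1)\int_B\omega f_0\,Ts+\Psi_{\bar p}'(1)\int_{B^c}\omega f_0\,Ts=0 .$$

The first integral is positive. Holding $\bar p$ fixed shows that $\Psi_p'(1)$ does not depend on $p$.

Every test function on $(1-\delta,1+\delta)$ that is orthogonal to $1$ and $r$ is a multiple of a difference of two members of $\mathcal P$. The distribution $r\Phi'(r)$ annihilates all such functions, so it equals $\beta r-\alpha$ for some constants. Integration completes the proof. ∎

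**Proof of Theorem 2(i).** Let $f\in\mathcal N$, $u=-\log\rho_f$, and

$$\psi=u+2\log v_f=2\log\cosh(u/2).$$

Then $0\le\psi\le|u|$ and $|\psi'|\le|u'|$. By (4), Lemma 2 applies to $\psi/5$.

Since $\psi/5=\frac15u+\frac45\log\sqrt{v_f}$, Proposition 1 gives

$$\Gamma_n(\psi/5)\le\tfrac15G_n(f)+\tfrac45(\mathbb P_n\sqrt{v_f}-1).$$

Lemmas 2 and 3 therefore yield, uniformly over $\mathcal N$,

$$G_n(f)\ge\tfrac14\mathbb P_0\psi+\tfrac18h_f^2-O_p(r_n).$$

For $v\ge1/2$ we have $v-1-\log v\le4(\sqrt v-1)^2$. Hence

$$\operatorname{KL}(g_0,g_f)=\mathbb P_0\psi-2\mathbb P_0\log v_f\le\mathbb P_0\psi+8h_f^2 ,$$

which proves the claim on $\mathcal N$.

If $f\notin\mathcal N$, choose $t\in(0,1)$ such that $f_t=(1-t)f_0+tf$ has $\operatorname{KL}(g_0,g_{f_t})=1$. Convexity and $G_n(f_0)\le0$ give $G_n(f)\ge G_n(f_t)/t$. With probability tending to one, all such $G_n(f_t)$ are positive. On that event, $G_n(f)\ge G_n(f_t)\ge1/64-O_p(r_n)$. ∎

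**Proof of Theorem 2(ii).** If $\rho_f=1+a$ with $|a|\le1/2$, Proposition 1 gives

$$G_n(f)\le-\mathbb P_na+2\mathbb P_na^2.\tag{6}$$

*Gaussian error.* We may take $f_0=N(0,\tau^2)$. Put $\varrho=\tau^2/(1+\tau^2)$, and let $p$ be a polynomial of degree at most $D$. With latent norms taken under $f_0$, Mehler's formula, Gaussian hypercontractivity and Cramér's bound for Hermite polynomials give, respectively,

$$\|Kp\|_{L^2(g_0)}\ge\varrho^{D/2}\|p\|_2,\qquad\|p\|_4\le3^{D/2}\|p\|_2,\qquad|p(x)|\le C\sqrt{D+1}\,e^{x^2/(4\tau^2)}\|p\|_2 .$$

By the second bound and Hölder's inequality, truncating $p$ to $|x|\le C_2\sqrt D$ changes it by at most $\frac12\varrho^{D/2}\|p\|_2$ in $L^2(f_0)$, if $C_2$ is large. The truncated polynomials with mean zero therefore form a $D$-dimensional space on which

$$\|s\|_\infty\le e^{C_3D}\|Ks\|_{L^2(g_0)} .$$

Take $D=\lfloor(\log n)/(8C_3)\rfloor$. Choose a basis $s_j$ for which the functions $e_j=Ks_j$ are orthonormal. Both $s_j$ and $e_j$ are centered and bounded by $n^{1/8}$.

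The empirical Gram matrix of the $e_j$ differs from the identity by $o_p(1)$ in Frobenius norm. For $U=\sum_j(\mathbb P_ne_j)^2$, the variable $nU$ has mean $D$ and variance at most $2D+o(1)$. Hence $nU/D\to1$ in probability.

Set $s=\frac14\sum_j(\mathbb P_ne_j)s_j$, so that $\|s\|_\infty=o_p(1)$. For $f=f_0(1+s)$, (6) gives $G_n(f)\le-\{1/8+o_p(1)\}D/n$.

*Laplace error.* Fix a nonzero $\chi\in C_c^\infty(0,1)$ with integral zero. Put $D=\lceil n^{1/5}\rceil$ and $\chi_j(y)=\chi(Dy-j)$ for $0\le j<D$. Let

$$b=\epsilon D^{-2}\sum_j\operatorname{sign}\{\mathbb P_n(\chi_j/g_0)\}\chi_j .$$

For small fixed $\epsilon$, the function $f=f_0+b-b''$ is a density, and $g_f=g_0+b$.

Each $\mathbb P_n(\chi_j/g_0)$ has second moment of order $(nD)^{-1}$ and fourth moment $O\{(nD)^{-2}\}$. Thus $\sum_j|\mathbb P_n(\chi_j/g_0)|$ has mean at least $c\sqrt{D/n}$. Its variance is $O(1/n)$ by bounded differences.

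By (6) with $a=b/g_0$, we have $G_n(f)\le(-c'\epsilon+C\epsilon^2)n^{-4/5}$ with probability tending to one. Take $\epsilon$ small. ∎

**Proof of Corollary 1.** The elementary bound $d_{\rm H}(g_f,g_0)\le4h_f$ and (2) give $d_{\rm H}^2(\widetilde g,g_0)=O_p(r_n)$. With probability tending to one, every $f$ meeting the criterion therefore has

$$\operatorname{KL}(g_0,g_f)\ge d_{\rm H}^2(g_0,g_f)\ge A_nr_n/4.$$

Apply Theorem 2(i). ∎

The proof of Theorem 3 uses a standard compactness fact.

**Lemma 4 (Closure of a fixed order).** *Let $f_m$ be Gaussian mixtures with at most $k$ components and scales in $\Sigma$. If $d_{\rm H}(g_{f_m},g_0)\to0$, then $f_0$ is representable with at most $k$ components. If $k$ is its minimal order, the parameters of $f_m$ converge to those of $f_0$ up to labels.*

*Proof.* The error characteristic function has no zeros, so $f_m$ converges weakly to $f_0$. Along a subsequence, all parameters converge in the extended real line. By tightness, a component with infinite limiting location or scale has limiting weight zero. The same holds for zero limiting scale, since $f_0$ has no atoms. The remaining components represent $f_0$. Uniqueness of the minimal representation of a finite Gaussian mixture (Teicher, 1963) gives the last claim. ∎

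**Proof of Theorem 3(i).** Let $k_0$ be the minimal order of $f_0$ and $\theta_0$ its parameter, with $k_0-1$ free weights. For large $n$, $f_0\in\mathcal F_{k_0,n}$.

If $\widehat k>k_0$, then $\ell_n(\widehat f)-\ell_n(f_0)\ge3\lambda_n/2$. By (2), this has vanishing probability. Also $\ell_n(\widehat f)\ge\ell_n(f_0)-O(\lambda_n)$, so (2) gives $h_{\widehat f}\to0$ in probability. By Lemma 4, $\widehat k=k_0$ with probability tending to one, and $\widehat\theta\to\theta_0$ after relabeling.

Near $\theta_0$, derivatives of $g_\theta$ of order $j\le3$ are bounded by $C(1+|y|)^{2j}g_\theta(y)$. The information matrix is nonsingular, because distinct Gaussian densities and their first two derivatives are linearly independent. Under these conditions, a consistent estimator with $\ell_n(\widehat\theta)\ge\ell_n(\theta_0)$ is root-$n$ consistent (van der Vaart, 1998, Corollary 5.53). Thus $\eta=\widehat\theta-\theta_0=O_p(n^{-1/2})$.

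Since $\max_i|Y_i|=O_p(\sqrt{\log n})$, the expansions below are uniform over the observations. Taylor expansion at $\widehat\theta$ gives

$$m_n:=\mathbb P_n\frac{g_0}{g_{\widehat\theta}}=1-\eta^\top\mathbb P_n\frac{\dot g_{\widehat\theta}}{g_{\widehat\theta}}+\frac12\eta^\top\Big\{\mathbb P_n\frac{\ddot g_{\theta_0}}{g_0}+o_p(1)\Big\}\eta .$$

The linear term is the derivative of $\ell_n/n$ at its maximizer toward $\theta_0$. It is nonpositive because the parameter set is convex. Moreover, $\mathbb P_0(\ddot g_{\theta_0}/g_0)=0$. Hence $m_n\le1+o_p(1/n)$, and $m_n\to1$ in probability.

Put $D=\widehat f_{\rm post}/\widehat f$. Then $\int f_0D=m_n$, and

$$G_n(\widehat f)=\log m_n-\operatorname{KL}(f_0,f_0D/m_n).$$

Let $S=\dot g_{\theta_0}/g_0$. Choose a nonzero $s\in L^2(f_0)$ with $|s|\le1$, $\int sf_0=0$ and $\mathbb P_0(S\,Ks)=0$. This is possible because there are finitely many linear constraints. Injectivity of convolution gives $Ks\ne0$. Now

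$$\int sf_0D=\mathbb P_n\Big(\frac{g_0}{g_{\widehat\theta}}Ks\Big)=\mathbb P_nKs-\eta^\top\mathbb P_n(S\,Ks)+o_p(n^{-1/2})=\mathbb P_nKs+o_p(n^{-1/2}).$$

Pinsker's inequality yields

$$nG_n(\widehat f)\le-\tfrac12(\sqrt n\,\mathbb P_nKs)^2+o_p(1).$$

The right side converges in distribution to an almost surely negative variable. This proves (3). ∎

**Proof of Theorem 3(ii).** Define

$$N_n(k)=\frac n{\log n}\inf\{\operatorname{KL}(g_0,g_f):f\in\mathcal F_{j,n},\ j\le\min(k,k_n)\}.$$

By Lemma 4, $N_n(k)\to\infty$ for each fixed $k$. Nesting gives $N_n(k)\le2N_{n-1}(k)$ for all $k$ and large $n$.

Fix $A\ge1$, and let $\kappa_n=\min\{k:N_n(k)\le A\}$, with $\min\emptyset=\infty$. Then $\kappa_n\to\infty$. We claim that, along infinitely many $n$,

$$\Pr\{n\operatorname{KL}(g_0,g_{\widehat f})>A\log n\}\to1.\tag{7}$$

This is immediate if $\kappa_n=\infty$ infinitely often. Otherwise, $\kappa_n>\kappa_{n-1}$ infinitely often. At such $n$, the order $k=\kappa_{n-1}$ satisfies

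$$A<N_n(k)\le2A.$$

Choose a deterministic member $f_n^\circ$ of the sieve with order at most $k$ and $n\operatorname{KL}(g_0,g_{f_n^\circ})\le3A\log n$.

The variable $\Delta=\ell_n(f_0)-\ell_n(f_n^\circ)$ satisfies $\mathbb E\Delta\le3A\log n$ and $\mathbb Ee^{-\Delta}=1$. Hence $\mathbb E|\Delta|\le3A\log n+2$. Together with (2), this gives

$$\ell_n(\widehat f)-\ell_n(f_n^\circ)\le O_p(\log n).$$

The event $\widehat k>k$ requires this difference to be at least $3\lambda_n/2$, so its probability tends to zero. On its complement, $N_n(k)>A$ gives the event in (7).

Letting $A\to\infty$ along a diagonal sequence, we obtain sample sizes along which $n\operatorname{KL}(g_0,g_{\widehat f})/\log n\to\infty$ in probability. Theorem 2(i) completes the proof. ∎

**Proof of Theorem 3(iii).** Fix $\tau\in\Sigma$ and consider $f_0=N(0,\tau^2)*Q$, with $Q$ supported on $[0,1]$. For a fixed sample,

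$$G_n(\widehat f)=\int f_0\log(\widehat f_{\rm post}/\widehat f),$$

and the logarithm is $O(1+x^2)$. Both the gain and the sample density are therefore continuous in $Q$ for total variation. By Fatou's lemma, $\Pr_Q\{G_n(\widehat f)<0\}$ is lower semicontinuous in $Q$.

Construct $Q_j$ recursively, with support $\{1,1/2,\ldots,1/j\}$. By part (i), there is $n_j>n_{j-1}$ at which this probability exceeds $1-1/j$ for $Q_j$. Make all later added weights so small that the inequality persists in the limit and every atom keeps positive mass.

The limit $Q$ has infinitely many atoms. Suppose that $f_0$ were a finite Gaussian mixture. Boundedness of the characteristic function of $Q$ would force all its scales to be at least $\tau$. Then $Q$ would have finitely many atoms, a contradiction. ∎

## B. Proofs of the sampling bounds

There is a continuous increasing function $z$ such that

$$\operatorname{KL}(q_y,q_{y'})\le\{z(y)-z(y')\}^2,\qquad|z(y)|\le C(1+|y|).\tag{8}$$

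Under Gaussian error, the symmetrized divergence equals $(y-y')\{m(y)-m(y')\}$, where $m(y)=y+(\log g_0)'(y)$ is the posterior mean. Take $z=(y+m)/2$ and use (4).

Under Laplace error, the symmetrized divergence is at most $|y-y'|\,\|q_y-q_{y'}\|_1$. Pinsker's inequality then bounds it by $(y-y')^2$, so take $z(y)=y$.

**Proof of Lemma 1.** We compare leave-one-out and full averages, a device familiar from contrastive bounds on mutual information (Poole et al., 2019).

Add an independent observation $Y_0$, and put $q_j=q_{Y_j}$ and $H=\sum_{j=0}^nq_j$. Since $\mathbb Eq_0=f_0$,

$$\mathbb E\,\Omega_n=\mathbb E\int q_0\log\frac{nf_0}{H-q_0}.$$

By exchangeability,

$$\mathbb E\int q_0\log\frac{H}{(n+1)f_0}=\mathbb E\operatorname{KL}\{H/(n+1),f_0\}\ge0 .$$

These quantities are finite because $|\log w|\le C(1+x^2+y^2)$. Adding them and using exchangeability again gives

$$\mathbb E\,\Omega_n\le\frac1{n+1}\,\mathbb E\sum_j\int q_j\log\frac H{H-q_j}.\tag{9}$$

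At a fixed $x$, the terms with $q_j\le H/2$ sum to at most $2\sum_jq_j^2/H\le2\max_jq_j$. At most one index remains. If $Y_{j'}$ is adjacent to $Y_j$ in the ordered sample, its term is at most

$$q_j\log(1+q_j/q_{j'})\le q_j+\{q_j\log(q_j/q_{j'})-q_j+q_{j'}\}.$$

The expression in braces is nonnegative. The sum in (9) is therefore at most

$$3\int\max_jq_j+\sum_j\operatorname{KL}(q_j,q_{j'}).$$

Let $Z$ be the range of the values $z(Y_j)$. By (8), the second term is at most $2Z^2$. Bound $\max_jq_j$ by the first density in the ordered sample plus the successive positive increments. Pinsker's inequality and (8) then give $\int\max_jq_j\le1+Z$. Finally,

$$\mathbb EZ^2\le C(1+\mathbb E\max_jY_j^2)=O(B_n^2).\qquad∎$$

**Proof of Lemma 2.** We transport $\mathbb P_0$ to the observations, allowing each to receive mass at most $2/n$. The construction is the single-server queue of Lindley (1952).

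*The transport.* Let $F_0$ be the distribution function of $Y$. Put $U_i=F_0(Y_{(i)})$, $U_0=t_0=0$, and

$$t_i=\min(U_i,\ t_{i-1}+2/n).$$

When $F_0(y)\in(t_{i-1},t_i]$, set $\tau(y)=Y_{(i)}$, so that $\tau(y)\ge y$.

If $N$ observations lie at or below $y$, the mass not yet assigned at $y$ is

$$Q(y)=F_0(y)-t_N=\max_{0\le i\le N}\{F_0(y)-U_i-2(N-i)/n\}.$$

Suppose that $nQ(y)>x$. Then, for some $j\ge0$, the interval of length $(x+2j)/n$ ending at $F_0(y)$ lies in $[0,1]$ and contains at most $j$ of the $U_i$. Chernoff's bound gives

$$\Pr\{nQ(y)>x\}\le\sum_{j\ge0}e^{-(x+2j)/8}.$$

Hence $\mathbb EQ(y)\le C/n$ for all $y\le\infty$.

*Its cost.* Work on the event that all observations lie in $J$, whose probability tends to one. Let $\mathsf E$ denote expectation over a new pair $(X,Y)$, given the sample. Put $A=\{Y\ge-B_n,\ F_0(Y)\le t_n\}$. On $A$, both $Y$ and $\tau(Y)$ lie in $J$.

At most $Q(y)$ of the transported mass crosses $y$. For every continuous increasing $\zeta$, it follows that

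$$\mathsf E[\zeta\{\tau(Y)\}-\zeta(Y);A]\le\int_JQ\,d\zeta .\tag{10}$$

Define

$$l=\log\frac{w(X,Y)}{w(X,\tau(Y))},\qquad\xi=\mathbf 1_A\,[\psi\{\tau(Y)\}-l_+]_+ .$$

On $A$, (8) and Pinsker's inequality give

$$\mathsf E(l_+\mid Y)\le\operatorname{KL}(q_Y,q_{\tau(Y)})+\tfrac12\|q_Y-q_{\tau(Y)}\|_1\le CB_n[z\{\tau(Y)\}-z(Y)].$$

The event $\{Y\in J\}\setminus A$ has probability at most $Q(\infty)$. By (10) and the conditions on $\psi$,

$$\mathsf E\xi\ge\mathbb P_0\psi-C\Big\{n^{-2}+B_n^2Q(\infty)+B_n\int_JQ\,(dy+dz)\Big\}.\tag{11}$$

The subtracted term does not depend on $\psi$, and its mean is $O(B_n^2/n)$.

*The gain.* Put $W(x)=\mathbb P_nw(x,\cdot)$. The transported measure is at most $2\mathbb P_n$, and $Y$ has conditional density $w(x,\cdot)g_0$ given $X=x$. Therefore

$$\begin{aligned}\mathbb P_n\{w(x,\cdot)e^\psi\}&\ge W(x)+\tfrac12\mathsf E[\mathbf 1_Ae^{-l}(e^{\psi\{\tau(Y)\}}-1)\mid X=x]\\&\ge W(x)+\tfrac12\mathsf E(e^\xi-1\mid X=x)\\&\ge\min\{W(x),2\}\,\big\{\tfrac34+\tfrac14\mathsf E(e^\xi\mid X=x)\big\}.\end{aligned}$$

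Taking logarithms and applying Jensen's inequality gives

$$\Gamma_n(\psi)\ge\int f_0\log\min(W,2)+\tfrac14\mathsf E\xi .$$

Since $\int f_0W=1$, we have $\Omega_n=\int f_0(W-1-\log W)$. Also $\log_+(W/2)\le W-1-\log W$. The first term is therefore at least $-2\Omega_n$. Lemma 1 and (11) complete the proof. ∎

**Proof of Lemma 3 under Gaussian error.** We combine polynomial approximation, as in Ghosal and van der Vaart (2001), with the shrinking-volume argument that Blum and Kalai (1999) used for portfolios.

*Finite-dimensional reduction.* By (4), $g_0\ge n^{-C}$ on $J$. For $|x|\le C_2B_n$, approximate $f_\varepsilon(y-x)$ on $J$ by a Taylor polynomial in $(y-x)^2$ of degree $O(\log n)$. For other $x$, approximate it by zero. With large constants, the error is below any prescribed power of $1/n$.

Subtract the error bound and integrate against $f$. This gives polynomials $P_f$, affine in $f$ and of degree less than $D=O(\log n)$, such that

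$$g_f-n^{-2}g_0\le P_f\le g_f\quad\text{on }J .$$

Set $\widetilde v_f=(1+P_f/g_0)/2$ on $J$. On $J^c$, let it be the nonnegative constant for which $\mathbb P_0\widetilde v_f=1$. These functions form a bounded convex set $\mathcal V$ of dimension at most $D$.

Write $h^2(v)=\mathbb P_0(\sqrt v-1)^2=2(1-\mathbb P_0\sqrt v)$. On $J$ we have $|\sqrt{v_f}-\sqrt{\widetilde v_f}|\le n^{-2}$. Cauchy–Schwarz on $J^c$ then gives $|h_f^2-h^2(\widetilde v_f)|\le4/n$.

*Bounded values.* Put $M=2^{18}$, $\gamma=M^{-1/2}$ and $a(v)=\sqrt{\min(v,M)}-1$. The functional $S(v)=n\mathbb P_na(v)$ is concave. On $\mathcal V$,

$$-\tfrac32h^2\le\mathbb P_0a\le-\tfrac12h^2,\qquad\mathbb P_0a^2\le h^2 .$$

The inequality $e^x\le1+x+x^2$ for $x\le1$ therefore gives

$$\mathbb E\exp[\gamma\{S(v)+nh^2(v)/4\}]\le1.$$

For $t=2^j\log n$ with $j\ge0$, let $\nu_t$ be normalized volume on the convex set $\mathcal B_t=\{v\in\mathcal V:nh^2(v)\le t\}$, taken in its affine hull. Define

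$$Z_t=\int e^{\gamma(S+nh^2/4)}\,d\nu_t,\qquad\bar S_t=\int S\,d\nu_t .$$

Then $\mathbb EZ_t\le1$, $\mathbb E\bar S_t\ge-3t/2$ and $\operatorname{Var}\bar S_t\le t$. Set $\alpha=1/160$. Outside an event of probability at most $\sum_t(e^{-\gamma\alpha t}+1/t)=o(1)$,

$$\log Z_t\le\gamma\alpha t\quad\text{and}\quad\bar S_t\ge-3t\qquad\text{for all }t.$$

Fix $v\in\mathcal B_t$. The set $(1-\alpha)v+\alpha\mathcal B_t$ lies in $\mathcal B_t$ and has $\nu_t$-measure at least $\alpha^D$. By convexity, each of its elements $v'$ is within squared Hellinger distance $4\alpha t/n$ of $v$. Hence $nh^2(v')\ge nh^2(v)/2-4\alpha t$.

Restrict the integral $Z_t$ to this set. Concavity of $S$ and Jensen's inequality give

$$\gamma^{-1}\log Z_t\ge(1-\alpha)S(v)+\alpha\bar S_t+nh^2(v)/8-\alpha t-\gamma^{-1}D\log(1/\alpha).$$

Thus $(1-\alpha)S(v)\le-nh^2(v)/8+5\alpha t+C\log n$. The smallest admissible $t$ is at most $2nh^2(v)+\log n$, so

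$$S(v)\le-nh^2(v)/16+C\log n\qquad\text{for all }v\in\mathcal V.\tag{12}$$

*Large values.* Apply (4) to $(f+f_0)/2$. It shows that $J$ has a deterministic partition into $O(\log n)$ intervals, on each of which every $v_f$ varies by a factor of at most two. Let $p_I$ and $\widehat p_I$ be their population and empirical probabilities, and put $V_I=\sup_Iv_f$.

The intervals with $V_I>M$ satisfy $\sum p_IV_I\le8h_f^2$. For each of them,

$$\widehat p_I\sqrt{V_I}\le2\gamma p_IV_I+\gamma^{-1}(\widehat p_I-p_I)^2/p_I .$$

Summing gives

$$\mathbb P_n[\sqrt{v_f}\,\mathbf 1_{J\cap\{v_f>M\}}]\le h_f^2/32+\gamma^{-1}\sum_I(\widehat p_I-p_I)^2/p_I .$$

The last sum runs over the whole partition and has mean $O\{(\log n)/n\}$. Combine this bound with (12) and the approximation bounds, on the event that all observations lie in $J$. ∎

**Proof of Lemma 3 under Laplace error.** Put $a=\sqrt{v_f}-1$, so that $\mathbb P_0a=-h_f^2/2$. It suffices to bound $(\mathbb P_n-\mathbb P_0)a-\frac14\mathbb P_0a^2$ uniformly by $O_p(n^{-4/5})$. When all observations lie in $J$, the contribution of $J^c$ is at most $n^{-2}$.

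Divide $J$ into intervals $I$ between consecutive integers. Write $p_I=\mathbb P_0(I)$ and $\|a\|_I^2=\mathbb P_0(a^2\mathbf 1_I)/p_I$.

In the sense of distributions, $g_f''=g_f-f$. Hence $(\log g_f)''\le1$, while $|(\log g_f)'|\le1$. Thus $(\log g_f)'$ has total variation at most $4$ on $I$. Applying these facts to $f_0$ and $(f+f_0)/2$ gives

$$\sup_I|a|+\sup_I|a'|+\operatorname{TV}_I(a')\le C(1+\|a\|_I).$$

There are three cases.

*Case 1: $\|a\|_I>1$.* Let $Z_I$ be the supremum of $|\mathbb P_n-\mathbb P_0|$ over subintervals of $I$. Conditioning on the number of observations in $I$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb EZ_I^2\le Cp_I/n$. Integration by parts yields

$$(\mathbb P_n-\mathbb P_0)(a\mathbf 1_I)\le C\|a\|_IZ_I\le\tfrac14p_I\|a\|_I^2+CZ_I^2/p_I .$$

The remainders sum to $O_p\{(\log n)/n\}$.

*Case 2: $\|a\|_I\le1$ and $np_I\le1$.* The contribution is at most $C(\mathbb P_n+\mathbb P_0)(I)$. These terms also sum to $O_p\{(\log n)/n\}$.

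*Case 3: $\|a\|_I\le1$ and $np_I>1$.* On $I$, the function $a$ is a difference of uniformly bounded, uniformly Lipschitz convex functions. Such functions have sup-norm entropy $O(\epsilon^{-1/2})$ (Bronshtein, 1976).

We use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a uniformly bounded class with $L^2(\mathbb P_0)$ radius $d$ and bracketing entropy integral $\mathcal J$, it bounds $\mathbb E\sup|\mathbb P_n-\mathbb P_0|$ by

$$Cn^{-1/2}\mathcal J\{1+\mathcal J/(d^2\sqrt n)\}.$$

For the subclass $\|a\|_I\le\delta\le1$, we have $d=\delta\sqrt{p_I}$ and $\mathcal J\le C\sqrt{p_I}\,\delta^{3/4}$. With $\delta_I=(np_I)^{-2/5}$, it follows that

$$\mathbb E\sup_{\|a\|_I\le\min(2^j\delta_I,1)}|(\mathbb P_n-\mathbb P_0)(a\mathbf 1_I)|\le Cp_I\delta_I^2\,2^{3j/4},\qquad j\ge0 .$$

Let $T_I$ be the sum of these suprema over $j$, with weights $2^{-j}/(p_I\delta_I^2)$. Then $\mathbb ET_I\le C$, and

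$$(\mathbb P_n-\mathbb P_0)(a\mathbf 1_I)\le2T_Ip_I\delta_I\max(\|a\|_I,\delta_I)\le\tfrac14p_I\|a\|_I^2+C(1+T_I)^2p_I\delta_I^2 .$$

The remainders sum to at most

$$Cn^{-4/5}\Big\{\sum_I(1+T_I)p_I^{1/10}\Big\}^2 .$$

This is $O_p(n^{-4/5})$, because the $p_I$ decrease exponentially in the tails. ∎
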